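# A Note on the Backward-Douglas-Rachford Splitting Method without Convexity: The Sharp Parameter Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The Backward-Douglas-Rachford splitting method minimizes $f+h-g$, where $f$ has a Lipschitz gradient and $h$ is proper and lower semicontinuous. Its known convergence theorems require $g$ to be convex. We show that the method, written in its usual proximal form, also works for weakly convex $g$, and we determine how much nonconvexity it tolerates. For every step size and relaxation parameter in the range of Zhu and Wang, and every dual parameter $\tau\ge0$, we give an explicit critical modulus $\rho^*>0$. If the weak convexity modulus of $g$ is below $\rho^*$ and the objective is coercive, then the iterates are bounded and all their cluster points are critical. For every modulus above $\rho^*$, the method cycles on some coercive problem of dimension at most three. When $f$ is convex and the relaxation parameter is at most one, we obtain a necessary and sufficient step size bound in closed form.

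## Keywords

Backward-Douglas-Rachford Splitting Method, DC Programming, Weak Convexity, Sharp Step Size, Periodic Orbits

## 1. Introduction

This note is concerned with the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x)-g(x).\tag{1}$$

Here $\nabla f$ is $L_f$-Lipschitz, $f$ is $\rho_f$-weakly convex, and $h$ is proper and lower semicontinuous. The function $g:\mathbb R^d\to\mathbb R$ is $\rho_g$-weakly convex, meaning that $g+\frac{\rho_g}{2}\|\cdot\|^2$ is convex. Thus none of the three terms has to be convex. For example, $g$ may be any function with a Lipschitz gradient, or $-\frac12\operatorname{dist}^2(\cdot,C)$ for a nonempty closed set $C$.

When all three terms are convex, (1) is a generalized difference-of-convex (DC) program; see [1] for a survey of DC programming. Chuang *et al.* [2] applied a Douglas-Rachford scheme to it under strong convexity assumptions. Banert and Boţ [3] treated the subtracted term by a proximal step on its conjugate.

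The Douglas-Rachford splitting method (DRSM) goes back to [4] [5]. Li and Pong [6] proved its convergence for nonconvex problems with one smooth term. Themelis and Patrinos [7] found a tight step size range for relaxation parameters in $(0,2)$. Pham *et al.* [8] combined DRSM with a proximal step for a convex $g$ and obtained the Backward-Douglas-Rachford splitting method (BDRSM). We state it in the form that uses the proximal map of $g$.

**Algorithm 1 (BDRSM).**

**Step 1.** Fix $\gamma>0$, $\tau\ge0$, $\nu\in(0,2)$ and $y_0,z_0,w_0\in\mathbb R^d$.

**Step 2.** For $n=0,1,\dots$, compute

$$
\begin{aligned}
x_{n+1}&\in\arg\min_x\Big\{f(x)+\tfrac1{2\gamma}\|x-y_n\|^2\Big\},\\
p_{n+1}&\in\arg\min_p\Big\{g(p)+\tfrac1{2\tau}\|p-z_n-\tau w_n\|^2\Big\},\qquad w_{n+1}=w_n+\tfrac1\tau(z_n-p_{n+1}),\\
z_{n+1}&\in\arg\min_z\Big\{h(z)+\tfrac1{2\gamma}\|z-(2x_{n+1}-y_n+\gamma w_{n+1})\|^2\Big\},\\
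y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{aligned}
$$

If $\tau=0$, the second line is replaced by $p_{n+1}=z_n$ and $w_{n+1}\in\partial g(z_n)$.

For convex $g$ and coercive $F$, Zhu and Wang [9, Theorems 6 and 7] enlarged the step size range of [8] and proved subsequential convergence whenever

$$\gamma<\min\Big\{\frac1{L_f},\ \frac{2-\nu}{2\rho_f}\Big\},\tag{2}$$

with the convention $1/0=+\infty$. By [7], this range is tight already for $g=0$. We therefore turn to the convexity of $g$, which is the only convexity assumption left in [8] [9].

A weakly convex $g$ can be handled by changing the method. One may add the same quadratic to $g$ and to one of the other terms. The closest work, by Alcantara, Lee and Takeda [10], takes a subgradient of $g$ and adds a term $\frac1{2\beta}\|z-z_n\|^2$, with $\beta\le1/\rho_g$, to the $z$-step. Without this term and without their second smooth function, their scheme is Algorithm 1 with $\tau=0$, and their descent condition then requires $\rho_g=0$. The related method of Dao *et al.* [11] also assumes that the nonsmooth subtracted term is convex.

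We analyze Algorithm 1 without any such change. For all $(\gamma,\nu)$ satisfying (2) and all $\tau\ge0$, we find an explicit number $\rho^*>0$ with the following properties.

- If $\rho_g<\rho^*$ and $F$ is coercive, then the iterates are bounded and their cluster points are critical (Theorem 6). The case $\rho_g=0$ is the theorem of [9].
- If $\rho_g>\rho^*$, then the method has a nonconstant periodic orbit on some coercive problem in dimension at most three (Theorem 8).

Every weakly convex $g$ is covered when $2\tau\rho_g<1$ and $\gamma$ is small enough. For convex $f$ and $\nu\le1$, the resulting step size bound has a closed form and is necessary and sufficient (Corollary 9). Outside that setting we do not decide the single value $\rho_g=\rho^*$.

The descent proof builds on the merit function of [7] [8]. We add to it a quadratic memory term, a device familiar from inertial methods [12], and the main task is to choose its weight optimally. Our one-dimensional counterexample uses a two-point set as in [7]. The others adapt the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut [13] constructed for the heavy-ball method.

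Section 2 collects the tools. Section 3 defines $\rho^*$ and proves sufficient descent, subsequential convergence and sharpness. Section 4 concludes.

**Remark 1 (The $w$-step).** If $\tau\rho_g<1$, the second line of Step 2 is solvable and is equivalent to

$$w_{n+1}\in\partial g(p_{n+1}),\qquad z_n-p_{n+1}=\tau(w_{n+1}-w_n).\tag{3}$$

For convex $g$, this says that $w_{n+1}$ minimizes $g^*(w)-\langle w,z_n\rangle+\frac\tau2\|w-w_n\|^2$. Hence Algorithm 1 is then exactly the method of [8] [9]; see [8, Remark 3.3].

## 2. Preliminaries

We write $\hat\partial$ and $\partial$ for the regular and limiting subdifferentials [14]. A point $z$ is *critical* for (1) if $0\in\nabla f(z)+\partial h(z)-\partial g(z)$. The first lemma follows by applying standard facts on finite convex functions to $g+\frac{\rho_g}2\|\cdot\|^2$.

**Lemma 1.** Let $g:\mathbb R^d\to\mathbb R$ be $\rho_g$-weakly convex. Then $g$ is locally Lipschitz, and $\partial g$ is nonempty-valued, is bounded on bounded sets and has a closed graph. Moreover, $w\in\partial g(p)$ if and only if

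$$g(z)\ge g(p)+\langle w,z-p\rangle-\frac{\rho_g}2\|z-p\|^2\quad\text{for all }z.$$

The second lemma is a form of the lower bound for smooth functions used in [7] [9].

**Lemma 2.** Let $a_1\le0<a_2$ and $\Delta=a_2-a_1$. Suppose that $\nabla f$ is $a_2$-Lipschitz and $f-\frac{a_1}2\|\cdot\|^2$ is convex. Given $x,x'$, put $s=x'-x$ and $u=\nabla f(x')-\nabla f(x)$, and define $s_1,s_2$ by

$$s=s_1+s_2,\qquad u=a_1s_1+a_2s_2 .$$

Then $\langle s_1,s_2\rangle\ge0$ and

$$2\big(f(x)-f(x')+\langle\nabla f(x'),s\rangle\big)\ge\langle u,s\rangle-\Delta\langle s_1,s_2\rangle.\tag{4}$$

*Proof.* The function $\tilde f=f-\frac{a_1}2\|\cdot\|^2$ is convex and satisfies the descent lemma with constant $\Delta$. Also $\nabla\tilde f(x')-\nabla\tilde f(x)=\Delta s_2$. By [15, Theorem 2.1.5],

$$\tilde f(x)-\tilde f(x')+\langle\nabla\tilde f(x'),s\rangle\ge\frac\Delta2\|s_2\|^2,\qquad\langle\Delta s_2,s\rangle\ge\Delta\|s_2\|^2.$$

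The second inequality says that $\langle s_1,s_2\rangle\ge0$. By the first, the left side of (4) is at least $a_1\|s\|^2+\Delta\|s_2\|^2$, which equals the right side. □

## 3. Step Size Result and Convergence Analysis

We first define the critical modulus and construct a Lyapunov function below it. We then show that the method can cycle above it.

**Assumption 1.**

(i) $f:\mathbb R^d\to\mathbb R$ is $\rho_f$-weakly convex and has an $L_f$-Lipschitz gradient, where $L_f>0$ and $0\le\rho_f\le L_f$.

(ii) $g:\mathbb R^d\to\mathbb R$ is $\rho_g$-weakly convex, where $\rho_g\ge0$.

(iii) $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.

A negative $\rho_f$ is allowed in [9], but only its positive part enters the step size bound there.

Introduce the dimensionless constants

$$a_1=-\gamma\rho_f,\qquad a_2=\gamma L_f,\qquad \Delta=a_2-a_1,\qquad r=\gamma\rho_g,\qquad t=\tau/\gamma,$$

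$$b_i=1-a_i,\qquad\zeta_i=\frac{2(1+a_i)}\nu-1\qquad(i=1,2).$$

Condition (2) says that $b_2>0$ and $\zeta_1>0$. Under it we have $b_1>b_2>0$ and $\zeta_2>\zeta_1>0$. When $2tr<1$, we also put

$$E=\sqrt{1-2tr},\qquad\kappa=\frac r{E^2},\qquad\ell_i=b_i\zeta_i-r,\qquad k_i=b_i\zeta_i-\kappa\zeta_i^2 .$$

Our conditions on the parameters are

$$r\Big(2t+\frac{\zeta_2}{b_2}\Big)<1,\tag{C1}$$

$$r<\min\{b_1\zeta_1,\ b_2\zeta_2\},\tag{C2}$$

$$r-\kappa\zeta_1\zeta_2<\sqrt{\ell_1\ell_2}+\sqrt{k_1k_2}.\tag{C3}$$

Condition (C1) is equivalent to $2tr<1$ together with $\kappa\zeta_2<b_2$, so it implies $k_1,k_2>0$. Condition (C2) says that $\ell_1,\ell_2>0$.

These three conditions define a single threshold. Let

$$r_0=\min\Big\{b_1\zeta_1,\ b_2\zeta_2,\ \Big(2t+\frac{\zeta_2}{b_2}\Big)^{-1}\Big\}.$$

For $0\le r\le r_0$, define

$$\varphi_i=\arccos\sqrt{\frac r{b_i\zeta_i}},\qquad\psi_i=\arcsin\sqrt{\frac{\kappa\zeta_i}{b_i}},\qquad\Theta(r)=\psi_2-\psi_1-\varphi_1-\varphi_2 .$$

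**Lemma 3 (Critical modulus).** Assume (2). The function $\Theta$ has at most one zero in $(0,r_0)$. Let $r^*$ be this zero if it exists, let $r^*=r_0$ otherwise, and set

$$\rho^*:=r^*/\gamma>0 .$$

Then (C1)–(C3) hold if and only if $\rho_g<\rho^*$. If $\rho_g>\rho^*$, then $r$ can be decreased to a positive value for which $2tr<1$ and one of the following holds:

(a) $\kappa\zeta_2>b_2$;

(b) $\ell_i<0$ for some $i$;

(c) $\ell_1,\ell_2,k_1,k_2>0$ and $r-\kappa\zeta_1\zeta_2>\sqrt{\ell_1\ell_2}+\sqrt{k_1k_2}$.

*Proof.* Conditions (C1) and (C2) together mean $r<r_0$. Dividing (C3) by $\sqrt{b_1b_2\zeta_1\zeta_2}$ turns it into

$$\cos(\varphi_1+\varphi_2)<\cos(\psi_2-\psi_1).$$

Both angles lie in $[0,\pi]$. So (C3) is equivalent to $\Theta(r)<0$, and the reversed strict inequality is equivalent to $\Theta(r)>0$.

Each $\varphi_i$ is strictly decreasing in $r$, and $\kappa$ is increasing in $r$. Furthermore,

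$$\frac{d\psi_i}{d\kappa}=\frac1{2\sqrt{\kappa(b_i/\zeta_i-\kappa)}},\qquad \frac{b_2}{\zeta_2}<\frac{b_1}{\zeta_1},$$

so $\psi_2-\psi_1$ is increasing. Thus $\Theta$ is continuous and strictly increasing, with $\Theta(0)=-\pi$. This proves the first assertions.

If $r^*<r_0$, any value slightly above $r^*$ satisfies (c). If $r^*=r_0$, any value slightly above $r^*$ satisfies (a) or (b). In both cases $2tr<1$, because $2tr_0<1$. □

The next lemma selects the weight of the memory term. Put $S=b_1\zeta_2+b_2\zeta_1$. Direct expansion gives

$$\tfrac12(S-\Delta)=b_1\zeta_1-\tfrac2\nu a_1\Delta\ \ge\ b_1\zeta_1.\tag{5}$$

For $\theta\in(0,E)$, define

$$K=\frac r{E^2-\theta^2},\qquad\alpha_i=\sqrt K(\zeta_i-\theta),\qquad q_i=\ell_i-\alpha_i^2,\qquad q_{12}=\tfrac12(S-\Delta)-r-\alpha_1\alpha_2 .$$

**Lemma 4.** Assume (2) and $\rho_g<\rho^*$. Then there is $\theta\in(0,E)$ such that $q_1,q_2,q_{12}>0$. Any such $\theta$ satisfies

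$$b_2>\frac{2r}{1+\theta}.\tag{6}$$

*Proof.* Let $\beta_i=\sqrt K(E-\theta\zeta_i/E)$. Using $r=K(E^2-\theta^2)$ and $\kappa=r/E^2$, we find

$$r+\alpha_i\alpha_j=\kappa\zeta_i\zeta_j+\beta_i\beta_j\qquad(i,j\in\{1,2\}).\tag{7}$$

In particular, $q_i=k_i-\beta_i^2$.

**Case 1:** $\zeta_1\zeta_2\ge E^2$. Then $\zeta_2>E$, and we take $\theta=E^2/\zeta_2\in(0,E)$. This gives $\beta_2=0$, so $q_2=k_2>0$.

Since $\zeta_2^2-E^2\ge\zeta_2(\zeta_2-\zeta_1)$ and $r\le\kappa\zeta_1\zeta_2$, we have

$$\beta_1^2=\frac{r(\zeta_2-\zeta_1)^2}{\zeta_2^2-E^2}\le\frac{r(\zeta_2-\zeta_1)}{\zeta_2}\le\kappa\zeta_1(\zeta_2-\zeta_1).$$

Hence $q_1\ge\zeta_1(b_1-\kappa\zeta_2)>0$. By (5) and (7), also $q_{12}\ge\zeta_1(b_1-\kappa\zeta_2)>0$.

**Case 2:** $\zeta_1\zeta_2<E^2$. Consider the interval

$$\mathcal I=\big\{\theta:\ \zeta_1\le\theta\le\min\{\zeta_2,E^2/\zeta_2\},\ \theta<E\big\},$$

which contains $\zeta_1$. On $\mathcal I$ we have $\alpha_1\alpha_2\le0\le\beta_1\beta_2$. By (5), it follows that $q_{12}\ge\ell_1>0$ throughout $\mathcal I$.

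The sets $\mathcal I_i=\{\theta\in\mathcal I:q_i>0\}$ are relatively open. The set $\mathcal I_1$ contains $\zeta_1$. The set $\mathcal I_2$ is also nonempty:

- if $\zeta_2<E$, it contains $\zeta_2$, where $q_2=\ell_2$;
- if $\zeta_2>E$, it contains $E^2/\zeta_2$, where $q_2=k_2$;
- if $\zeta_2=E$, then $\alpha_2^2=r(E-\theta)/(E+\theta)\to0$ as $\theta\uparrow E$, so it contains all $\theta$ close to $E$.

Suppose that some $\theta\in\mathcal I$ belongs to neither set. Then $\alpha_i^2\ge\ell_i$ and $\beta_i^2\ge k_i$ for $i=1,2$, and (7) yields

$$r-\kappa\zeta_1\zeta_2=\beta_1\beta_2-\alpha_1\alpha_2\ge\sqrt{k_1k_2}+\sqrt{\ell_1\ell_2}.$$

This contradicts (C3). So $\mathcal I_1$ and $\mathcal I_2$ cover $\mathcal I$, and they intersect because $\mathcal I$ is connected.

Finally, $q_2>0$ and $K\ge r/(1-\theta^2)$ give

$$b_2\zeta_2>r\,\frac{1-2\theta\zeta_2+\zeta_2^2}{1-\theta^2}\ge r\,\frac{2\zeta_2(1-\theta)}{1-\theta^2},$$

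which is (6). □

For $n\ge1$, the $x$-step gives $y_{n-1}=x_n+\gamma\nabla f(x_n)$. Therefore the $z$-step says precisely that $z_n$ minimizes

$$M_n(z):=f(x_n)+\langle\nabla f(x_n),z-x_n\rangle+\frac1{2\gamma}\|z-x_n\|^2+h(z)-g(p_n)-\langle w_n,z-p_n\rangle .$$

With $\theta$ from Lemma 4, our Lyapunov function is

$$\Psi_n:=M_n(z_n)+\frac{\rho_g}{1-\theta}\|p_n-x_n\|^2.\tag{8}$$

For $\rho_g=0$, it takes the same values along the iterates as the Lyapunov function of [8] [9].

Multiplying $f,h,g$ and $w_n$ by $\gamma$, and replacing $(\gamma,\tau)$ by $(1,t)$, leaves $x_n,y_n,z_n,p_n$ unchanged. **In the proofs and constructions below we take $\gamma=1$**, so that $L_f=a_2$, $\rho_f=-a_1$, $\rho_g=r$ and $\tau=t$.

**Theorem 5 (Sufficient descent).** Suppose that Assumption 1 and (2) hold and that $\rho_g<\rho^*$. There is $\delta>0$, depending only on $L_f,\rho_f,\rho_g,\gamma,\nu,\tau$, such that every sequence generated by Algorithm 1 satisfies, for $n\ge1$,

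$$\Psi_n-\Psi_{n+1}\ge\delta\big(\|x_{n+1}-x_n\|^2+\tau\|w_{n+1}-w_n\|^2\big),\qquad\Psi_n\ge F(z_n).\tag{9}$$

*Proof.* Put

$$s=x_{n+1}-x_n,\qquad u=\nabla f(x_{n+1})-\nabla f(x_n),\qquad\omega=w_{n+1}-w_n .$$

The $x$-step, the $y$-step and (3) give

$$\nu(z_n-x_n)=y_n-y_{n-1}=s+u,\qquad z_n-p_{n+1}=t\omega.\tag{10}$$

Define

$$D_f=f(x_n)-f(x_{n+1})+\langle\nabla f(x_{n+1}),s\rangle,\qquad D_g=g(p_{n+1})-g(p_n)-\langle w_n,p_{n+1}-p_n\rangle.$$

Since $z_{n+1}$ minimizes $M_{n+1}$, we obtain from (10) that

$$
\begin{aligned}
M_n(z_n)-M_{n+1}(z_{n+1})&\ge M_n(z_n)-M_{n+1}(z_n)\\
&=D_f+\langle z_n-x_n,s-u\rangle-\tfrac12\|s\|^2+D_g+\langle\omega,z_n-p_{n+1}\rangle\\
&=D_f+\tfrac1\nu\big(\|s\|^2-\|u\|^2\big)-\tfrac12\|s\|^2+D_g+t\|\omega\|^2.
\end{aligned}\tag{11}
$$

We next bound $D_g$. We use Young's inequality in the form

$$\tfrac12\|v-v'\|^2\le\frac{\|v\|^2}{1+\theta}+\frac{\|v'\|^2}{1-\theta}.\tag{12}$$

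Let $U=p_{n+1}-x_n=\frac1\nu(s+u)-t\omega$. By Lemma 1 and (12),

$$D_g\ge-\frac r2\|p_{n+1}-p_n\|^2\ge-\frac r{1+\theta}\|U\|^2-\frac r{1-\theta}\|p_n-x_n\|^2.\tag{13}$$

The last term cancels the memory term of $\Psi_n$. The memory term of $\Psi_{n+1}$ is $\frac r{1-\theta}\|U-s\|^2$.

Put $Y=\frac2\nu(s+u)-(1+\theta)s$, so that $2U-(1+\theta)s=Y-2t\omega$. Completing squares gives the two identities

$$\frac{2\|U\|^2}{1+\theta}+\frac{2\|U-s\|^2}{1-\theta}=\|s\|^2+\frac{\|Y-2t\omega\|^2}{1-\theta^2},$$

$$2t\|\omega\|^2-\frac{r\|Y-2t\omega\|^2}{1-\theta^2}=-K\|Y\|^2+c_1t\|\omega+KY\|^2,\qquad c_1=\frac{2(E^2-\theta^2)}{1-\theta^2}>0 .$$

Combining them with (11), (13) and Lemma 2, we get

$$
\begin{aligned}
2(\Psi_n-\Psi_{n+1})\ge{}&\Big\langle s-u,\ \tfrac2\nu(s+u)-s\Big\rangle-\Delta\langle s_1,s_2\rangle\\
&-r\|s\|^2-K\|Y\|^2+c_1t\|\omega+KY\|^2 .
\end{aligned}
$$

In terms of $s_1$ and $s_2$,

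$$s-u=b_1s_1+b_2s_2,\qquad\tfrac2\nu(s+u)-s=\zeta_1s_1+\zeta_2s_2,\qquad\sqrt K\,Y=\alpha_1s_1+\alpha_2s_2 .$$

Since $\langle s_1,s_2\rangle\ge0$, it follows that

$$
\begin{aligned}
2(\Psi_n-\Psi_{n+1})&\ge q_1\|s_1\|^2+q_2\|s_2\|^2+2q_{12}\langle s_1,s_2\rangle+c_1t\|\omega+KY\|^2\\
&\ge\min\{q_1,q_2,q_{12}\}\,\|s\|^2+c_1t\|\omega+KY\|^2 .
\end{aligned}
$$

The minimum is positive by Lemma 4. Moreover, $\|Y\|\le(\zeta_2+2+\theta)\|s\|$ and $\|\omega\|^2\le2\|\omega+KY\|^2+2K^2\|Y\|^2$. This proves the first inequality in (9).

For the second, the descent lemma and Lemma 1 give, for every $z$,

$$M_n(z)\ge F(z)+\frac{b_2}2\|z-x_n\|^2-\frac r2\|z-p_n\|^2.\tag{14}$$

Take $z=z_n$ and apply (12) to $z_n-x_n$ and $p_n-x_n$. By (6),

$$\Psi_n\ge F(z_n)+\Big(\frac{b_2}2-\frac r{1+\theta}\Big)\|z_n-x_n\|^2\ge F(z_n).\qquad\square$$

**Theorem 6 (Subsequence convergence).** Suppose that Assumption 1 and (2) hold and that $\rho_g<\rho^*$.

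(i) If $F$ is bounded below, then all subproblems of Algorithm 1 have solutions, and the sequences

$$\|x_{n+1}-x_n\|,\quad\|y_{n+1}-y_n\|,\quad\|z_{n+1}-z_n\|,\quad\|z_n-x_n\|,\quad\|z_n-p_n\|,\quad\tau\|w_{n+1}-w_n\|$$

are square summable.

(ii) If $F$ is coercive, then (i) applies and $(x_n,y_n,z_n,w_n)$ is bounded. Every cluster point $(x^*,y^*,z^*,w^*)$ satisfies $x^*=z^*$,

$$0\in\nabla f(z^*)+\partial h(z^*)-\partial g(z^*),\qquad\lim_{n\to\infty}\Psi_n=\lim_{n\to\infty}F(z_n)=F(z^*).$$

*Proof.* (i) The $x$-subproblem is strongly convex because $a_1>-1$. The $w$-step is solvable by Remark 1, since $2tr<1$. By (6) we have $b_2>r$. So (14) shows that the proper lower semicontinuous function $M_n$ is coercive, and it attains its minimum.

Summing (9) shows that $\|x_{n+1}-x_n\|$ and $t\|w_{n+1}-w_n\|$ are square summable. By (10),

$$\nu\|z_n-x_n\|=\|y_n-y_{n-1}\|\le(1+a_2)\|x_{n+1}-x_n\|.$$

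The remaining claims follow from

$$z_{n+1}-z_n=(z_{n+1}-x_{n+1})+(x_{n+1}-x_n)+(x_n-z_n)$$

and $z_{n+1}-p_{n+1}=z_{n+1}-z_n+t(w_{n+1}-w_n)$.

(ii) A proper, lower semicontinuous, coercive function is bounded below, so (i) applies. Since $F(z_n)\le\Psi_1$, the sequence $(z_n)$ is bounded. By (i), so are $(x_n)$ and $(p_n)$. Then $y_n=x_{n+1}+\nabla f(x_{n+1})$ is bounded, and $(w_n)$ is bounded by Lemma 1.

Consider a subsequence $n_j$ converging to $(x^*,y^*,z^*,w^*)$. By (i), $x^*=z^*$ and $p_{n_j}\to z^*$. Hence $w^*\in\partial g(z^*)$.

Lower semicontinuity gives $F(z^*)\le\Psi_1$, so $h(z^*)$ is finite. The inequality $M_{n_j}(z_{n_j})\le M_{n_j}(z^*)$ yields $\limsup_jh(z_{n_j})\le h(z^*)$. Thus $h(z_{n_j})\to h(z^*)$.

Optimality of $z_n$ gives

$$w_n-\nabla f(x_n)+x_n-z_n\in\hat\partial h(z_n).$$

Passing to the limit, we get $w^*-\nabla f(z^*)\in\partial h(z^*)$. Therefore $z^*$ is critical.

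Finally, $f$ and $g$ are Lipschitz on bounded sets, so (8) and (i) imply $\Psi_n-F(z_n)\to0$. The sequence $\Psi_n$ converges and $F(z_{n_j})\to F(z^*)$, which proves the last assertion. □

We now turn to sharpness. Let $O$ be an orthogonal map of finite order. Call an ordered pair of vectors $(X,X')$ *aligned* if

$$\langle X-O^kX,X'\rangle\ge0\quad\text{for all integers }k.$$

**Lemma 7 (Symmetric cycles).** Let $\gamma=1$, $a_1>-1$ and $tr<1$. Given vectors $X_1,X_2,w$, set

$$x=X_1+X_2,\qquad u=a_1X_1+a_2X_2,\qquad m=x-u+w,$$

$$z=x+\tfrac1\nu(O-I)(x+u),\qquad p=O^{-1}z-t(w-O^{-1}w).$$

Suppose that $(X_1,X_2)$, $(w+rp,p)$ and $(z,m)$ are aligned. Then there is a problem satisfying Assumption 1, with $F$ coercive, on which

$$(x_n,y_n,z_n,p_n,w_n)=\big(O^nx,\ O^{n+1}(x+u),\ O^nz,\ O^np,\ O^nw\big)$$

is a sequence of Algorithm 1.

*Proof.* Let $C$ be the convex hull of $\{O^kX_1\}_k$, and let $P_C$ be the projection onto $C$. Let $h$ be the indicator function of $\{O^kz\}_k$, and put

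$$f=\frac{a_1}2\|\cdot\|^2+\frac\Delta2\operatorname{dist}^2(\cdot,C),\qquad g=\max_k\langle O^k(w+rp),\cdot\rangle-\frac r2\|\cdot\|^2 .$$

The weak convexity requirements are clear. Since $I-2P_C$ is nonexpansive and $a_1+a_2\ge0$, the gradient

$$\nabla f=\frac{a_1+a_2}2I+\frac\Delta2(I-2P_C)$$

is $a_2$-Lipschitz. The domain of $F$ is finite, so $F$ is coercive. All three functions are invariant under $O$.

The first alignment gives $P_C(x)=X_1$, and hence $\nabla f(x)=u$. The second gives $w\in\partial g(p)$. The third says that $z$ is a point of $\operatorname{dom}h$ nearest to $m$.

By invariance, $y_n=x_{n+1}+\nabla f(x_{n+1})$, which is the $x$-step. Relation (3) follows from the definition of $p$. Since $2x_{n+1}-y_n+w_{n+1}=O^{n+1}m$, the $z$-step holds. The $y$-step follows from the definition of $z$. □

**Theorem 8 (Sharpness).** Suppose that (2) holds and that $\rho_g>\rho^*$. Then there is a problem in dimension $d\le3$ that satisfies Assumption 1, has $F$ coercive, and admits a periodic sequence of Algorithm 1 along which $\|z_n-x_n\|$ is a positive constant. Every step along this sequence has a unique outcome.

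*Proof.* Decreasing $r$ shrinks the class of problems. So we may assume that $2tr<1$ and that one of (a), (b), (c) in Lemma 3 holds.

**Case (a).** Take $d=1$, $O=-1$, $X_1=0$, $X_2=1$ and $w=-\kappa\zeta_2$. Then

$$x=1,\qquad z=-\zeta_2,\qquad p=\zeta_2/E^2,\qquad w+rp=0,\qquad m=b_2-\kappa\zeta_2<0 .$$

All three pairs are aligned, and Lemma 7 gives a cycle of period two. Here $g$ is quadratic, and $z$ is the unique point of $\{\pm z\}$ nearest to $m$.

**A common construction for (b) and (c).** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a large even integer $N$, put $\epsilon=\pi/N$ and

$$O(\xi,\eta)=(e^{2\mathrm i\epsilon}\xi,-\eta).$$

For $X=(\xi,\eta)$ and $X'=(\xi',\eta')$, write $\xi\overline{\xi'}=P+\mathrm iQ$ and $J=\eta\eta'$. Then

$$\tfrac12\langle X-O^kX,X'\rangle=\sin k\epsilon\,(P\sin k\epsilon+Q\cos k\epsilon)+J\,\mathbf 1_{\{k\text{ odd}\}}.\tag{15}$$

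It suffices to consider $1\le k\le N-1$.

Choose real numbers $\lambda_1,\lambda_2\ge0$, $\mu_1,\mu_2$ and $c$ with

$$\lambda_1+\lambda_2=1,\qquad\mu_1\mu_2=-\lambda_1\lambda_2,\qquad0<c<r.$$

Define

$$\bar b=\sum_i\lambda_ib_i,\qquad\bar\zeta=\sum_i\lambda_i\zeta_i,\qquad b'=\sum_i\mu_ib_i,\qquad\zeta'=\sum_i\mu_i\zeta_i,$$

$$\Lambda=\bar b\bar\zeta-c,\qquad G=\zeta'(\kappa\zeta'-b').$$

We claim that the required cycle exists for large $N$ whenever

$$G\ge0,\qquad-\bar b<\Lambda<\min\{\bar b,G\}.\tag{16}$$

To prove this, use Lemma 7 with

$$X_i=(\lambda_i,\ \mu_i\sin\epsilon),\qquad w=(\mathrm ic\epsilon,\ -\kappa\zeta'\sin\epsilon).$$

The resulting vectors are

$$z=\Big(1+\tfrac{1+\bar\zeta}2(e^{2\mathrm i\epsilon}-1),\ -\zeta'\sin\epsilon\Big),\qquad m=\big(\bar b+\mathrm ic\epsilon,\ (b'-\kappa\zeta')\sin\epsilon\big),$$

$$p=\big(1+o(1),\ E^{-2}\zeta'\sin\epsilon\big),$$

where all limits are taken as $N\to\infty$. The complex component of $x$ is $1$, so $z\ne x$. We check the three alignments.

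*The pair $(X_1,X_2)$.* Here $P=\lambda_1\lambda_2$, $Q=0$ and $J=-P\sin^2\epsilon$. Since $\sin k\epsilon\ge\sin\epsilon$, expression (15) is nonnegative.

*The pair $(w+rp,p)$.* Here $J=0$, $P\to r$ and $Q/\epsilon\to c$. Hence $|Q|<P\tan\epsilon$ for large $N$. Since $|\cot k\epsilon|\le\cot\epsilon$, expression (15) is positive.

*The pair $(z,m)$.* Here

$$P\to\bar b,\qquad Q/\epsilon\to\bar b+\Lambda\in(0,2\bar b),\qquad J=G\sin^2\epsilon\ge0 .$$

Hence $|Q|<P\tan2\epsilon$ for large $N$, and (15) is positive for $2\le k\le N-2$. The two remaining values $k=1$ and $k=N-1$ are odd. For them, (15) divided by $\epsilon^2$ tends to

$$\bar b\pm(\bar b+\Lambda)+G\ge G-\Lambda>0 .$$

Thus all three pairs are aligned. Strict positivity for the last two pairs shows that $g$ is differentiable at each $p_n$ and that each $z$-step has a unique solution. The claim is proved, and it remains to achieve (16).

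**Case (b).** If $\ell_i<0$, take $\lambda_i=1$ and $\mu_1=\mu_2=0$. Choose $c\in(b_i\zeta_i,r)$ close to $b_i\zeta_i$. Then $G=0$ and $-\bar b<\Lambda<0$, so (16) holds.

**Case (c).** Take

$$\lambda_1=\frac{\sqrt{\ell_2}}{\sqrt{\ell_1}+\sqrt{\ell_2}},\qquad\lambda_2=\frac{\sqrt{\ell_1}}{\sqrt{\ell_1}+\sqrt{\ell_2}},$$

$$\mu_1=\sqrt{\lambda_1\lambda_2}\,(k_2/k_1)^{1/4},\qquad\mu_2=-\sqrt{\lambda_1\lambda_2}\,(k_1/k_2)^{1/4}.$$

Expanding, we find

$$
\begin{aligned}
\Lambda_0:=\bar b\bar\zeta-r&=\ell_1\lambda_1^2+\ell_2\lambda_2^2+(S-2r)\lambda_1\lambda_2\\
&=\lambda_1\lambda_2\big(S-2r+2\sqrt{\ell_1\ell_2}\big),\\[2pt]
G&=-k_1\mu_1^2-k_2\mu_2^2-(S-2\kappa\zeta_1\zeta_2)\mu_1\mu_2\\
&=\lambda_1\lambda_2\big(S-2\kappa\zeta_1\zeta_2-2\sqrt{k_1k_2}\big).
\end{aligned}
$$

By (5), $S>2b_1\zeta_1>2r$, so $\Lambda_0>0$. The inequality in (c) says exactly that $\Lambda_0<G$.

We next show that $\bar\zeta<1$, which gives $\Lambda_0<\bar b$. From (c) and $\kappa\ge r$,

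$$\sqrt{\ell_1\ell_2}<r(1-\zeta_1\zeta_2).$$

In particular $\zeta_1<1$, and there is nothing more to prove if $\zeta_2\le1$. If $\zeta_2>1$, then $\ell_2=k_2+\kappa\zeta_2^2-r>r(\zeta_2-1)$. Therefore

$$(\zeta_2-1)\sqrt{\ell_1\ell_2}<r(\zeta_2-1)(1-\zeta_1)<(1-\zeta_1)\ell_2 .$$

This is equivalent to $\lambda_2(\zeta_2-1)<\lambda_1(1-\zeta_1)$, that is, to $\bar\zeta<1$.

We have shown that $0<\Lambda_0<\min\{\bar b,G\}$. Taking $c<r$ close enough to $r$ gives (16). □

In an important special case, only (C1) matters and the boundary can be included.

**Corollary 9.** Let $\rho_f=0$, $0<\nu\le1$, $\gamma>0$ and $\tau\ge0$. The conclusions of Theorem 6 on the iterates hold for all problems satisfying Assumption 1 if and only if

$$2\tau\rho_g<1\qquad\text{and}\qquad\gamma<\frac{2\nu}{B+\sqrt{B^2+8\nu\hat\rho L_f}},\tag{17}$$

where $\hat\rho=\rho_g/(1-2\tau\rho_g)$ and $B=\nu L_f+(2-\nu)\hat\rho$.

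*Proof.* Suppose that $2\tau\rho_g<1$. In the original variables, the inequality $\kappa\zeta_2<b_2$ reads

$$2\hat\rho L_f\gamma^2+B\gamma-\nu<0,$$

which is the bound on $\gamma$ in (17). If it holds, then so do (2) and (C1). Moreover $\zeta_2>\zeta_1\ge1$, so

$$b_i\zeta_i\ge b_2\zeta_1>\kappa\zeta_1\zeta_2\ge r\qquad(i=1,2).$$

This gives (C2) and (C3), and Theorem 6 applies.

If instead $\kappa\zeta_2\ge b_2$, the construction in Case (a) has $m\le0$. It still gives a cycle, whatever the sign of $b_2$. Finally, if $2\tau\rho_g\ge1$, decrease $\rho_g$ to a value just below $1/(2\tau)$. Then $\kappa$ is arbitrarily large, and the same construction applies. □

**Remark 2 (Comparison with Zhu and Wang).** Since $\rho^*>0$, Theorems 5 and 6 apply to every convex $g$ on the whole range (2). They therefore recover the descent and convergence results of [9]. As in [8], the dual increments carry the factor $\tau$. This factor is needed when $\tau=0$: if $h$ is the indicator of $\{0\}\subset\mathbb R$ and $g=|\cdot|$, then $w_n$ may be chosen freely in $[-1,1]$ for $n\ge2$.

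Now fix $\nu\in(0,2)$ and any $\rho_g,\tau$ with $2\tau\rho_g<1$. As $\gamma\to0$, we have $r,\kappa\to0$ and $\ell_i,k_i\to2/\nu-1>0$. Hence (C1)–(C3) hold for all small $\gamma$. The restriction on $\tau$ has no counterpart for convex $g$. It cannot be removed, because $\rho^*<1/(2\tau)$.

**Remark 3 (None of the three conditions is redundant).** In Corollary 9, the threshold is set by (C1). For $\nu=3/2$, $\tau=0$, $\rho_f=0$ and $\gamma L_f=1/10$, it is set by (C2), and $r^*=1/3$.

For $\nu=1$, $\tau=0$ and $\gamma L_f=\gamma\rho_f=3/8$, the value $r=0.34$ satisfies (C1) and (C2). It violates (C3), whose left side is $0.19125$ and whose right side is less than $0.184$.

## 4. Conclusion

The convexity of $g$ is not needed for the convergence of BDRSM. Throughout the step size range of Zhu and Wang, subsequential convergence on coercive problems persists as long as the weak convexity modulus of $g$ is below the explicit value $\rho^*$. Above this value the method can cycle. The three conditions that define $\rho^*$ correspond to three kinds of cycle: an oscillation of period two, a slow rotation, and a combination of both.

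For convex $f$ and $\nu\le1$, the step size bound is exact, including its endpoint. For other parameters, the behaviour at $\rho_g=\rho^*$ is left open.
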